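# Compositional Symbolic Execution for Fork–Join Concurrency without New Memory-Model Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lööw et al. proved that a compositional symbolic execution engine is sound for over-approximate (OX) verification, and for under-approximate (UX) bug-finding, over every memory model that meets their OX, respectively UX, requirements. Their theorems concern sequential programs. We extend both theorems to programs with nested parallel calls, recursion and atomic blocks, under interleaving semantics, and ask nothing more of the memory model.

Given invariants for the shared regions and valid specifications for the concurrent functions, our engine analyses each thread in isolation and never branches on the schedule. It records atomic accesses in a history and describes schedules in the path condition, using four list operators. Standard sequential specifications are reused unchanged, and invariants need not be precise. If the memory model meets both sets of requirements, a successful run in exact mode describes precisely the reachable final states. The one exception is the memory left by a fault inside a concurrent function, which sequential specifications cannot determine. Our proofs are on paper and use the sequential theorems as a black box.

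## 1 Introduction

Compositional symbolic execution (CSE) analyses a program one function at a time and summarises each function by a specification. Specifications in separation logic (SL) are *over-approximate* (OX) and support verification. Specifications in incorrectness separation logic (ISL) are *under-approximate* (UX) and support bug-finding without false alarms. Lööw et al. [1] gave a CSE theory that covers both and is parametric on the memory model. Its main theorems lift OX and UX requirements on a memory model to OX and UX soundness of the whole engine.

**Literature gap.** That theory is sequential, and its authors leave concurrency to future work. Its successors add memory-model combinators [2], and richer specifications and a verified SMT backend [3], again for sequential languages. Soundness results for concurrency treat one direction at a time. Concurrent separation logic (CSL) and the engines based on it are OX [4–10], while the concurrent incorrectness logics [11–13] are UX proof systems. We know of no memory-model-parametric engine for concurrent programs that is sound in both directions.

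The usual OX recipe does not give one. A resource invariant forgets which values the other threads really wrote, so the engine reaches states that no execution reaches. Enumerating interleavings keeps this information, but gives up the analysis of threads in isolation.

**Contribution.** We show that the sequential requirements of [1] suffice for a thread-modular engine that is sound in both directions. Specifically:

- We define OX and UX validity for specifications of concurrent functions, over an arbitrary partial commutative monoid of memories (§4).
- We extend the engine to parallel calls, atomic blocks and shared regions. Given valid specifications, its successful runs are OX sound under the OX requirements (Thm. 5.2) and UX sound under the UX requirements (Thm. 5.3). Under both, they are exact up to the memory at a fault inside a concurrent function (Cor. 5.4).
- We show how the engine establishes the specifications that it uses, including recursive ones that spawn unboundedly many threads (Thm. 5.5). The UX case needs a decreasing rank.
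- We apply the theory to the models of [1], to a racy counter with any number of threads, and to an operational release/acquire model (§6).

**Scope limitations and caveats.** Concurrency is fork–join, and we do not treat liveness. The user supplies region invariants and specifications of concurrent functions. Memory held by a region is accessed in atomic blocks, which may transfer its ownership. Logical expressions must include the four list operators of §4. As in [1], satisfiability and entailment are delegated to a solver and the engine may fail; we prove no completeness or efficiency result. Our extension has not been mechanised or implemented.

## 2 Overview

### 2.1 Background: Sequential CSE Theory

The engine of [1] offers three operations on symbolic states. It can *execute* a sequential command, *consume* an assertion, which removes the memory that the assertion describes, and *produce* an assertion, which adds such memory. OX soundness says that every concrete execution from a model of the input is matched by a symbolic result. UX soundness says that every model of a result is reached from some model of the input. We access symbolic memory only through these operations and the empty memory. In particular, we never compose two symbolic memories.

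### 2.2 The Step to Concurrent CSE Theory

**Histories.** Each shared region $r$ has an invariant indexed by an *abstract value*. At an atomic block, the engine produces the invariant at an unknown value $x$, executes the body, and consumes the invariant, learning a value $y$. It then appends the event $(r,x,y)$ to the thread's history.

At a parallel call, the path condition says that the caller's new events are a shuffle of the callees' histories. At the end of a region's scope, it says that each event on $r$ starts at the value where the previous one ended.

The UX proof runs backwards through this chain. The later of two adjacent blocks dictates a particular model of the invariant, and the earlier block must be able to leave that very model behind. The UX property of consume guarantees this, because it holds for every model of the consumed assertion.

> **Takeaway.** The property that makes sequential calls UX sound also makes ownership transfer between threads UX sound.

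**Suspended threads.** A thread can fault while its siblings are still running, and they might never terminate. Specifications therefore have a postcondition for a further outcome, $\mathit{run}$, which describes a suspended thread.

For OX reasoning this postcondition may forget the thread's memory. For UX reasoning it may not. Suppose that one thread allocates a cell and publishes its address, and another faults if its own newly allocated cell has that address. Forgetting the first thread's cell would create a false bug. In exact mode, the engine keeps the memory as it was at the start of the current sequential command.

> **Takeaway.** The UX frame property lets us roll a suspended thread back without clashing with the other threads. One snapshot therefore serves both directions.

### 2.3 Structure of Rest of Paper

We present the language in §3, specifications in §4, the engine and its theorems in §5, and instances in §6. Apps. A and B contain the OX and UX proofs.

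## 3 Programming Language

**Memory models.** Following [1], memories form a partial commutative monoid $(\mathit{Mem},\cdot,e)$; we take the carrier to be the well-formed memories. Actions are given by a relation $\mu.\alpha(\vec v)\rightsquigarrow o:(\mu',\vec w)$, where $o$ is $\mathit{ok}$, $\mathit{err}$ (a language error) or $\mathit{miss}$ (a missing resource).

A memory model is *OX sound*, or *UX sound*, if it satisfies the OX, or UX, versions of Instance Properties 1–4 of [1]. Besides their consequences in Fact 5.1, we use only the following two of these requirements.

- **OX frame.** If $(\mu\cdot f).\alpha(\vec v)\rightsquigarrow o:(\mu'',\vec w)$, then either $\mu.\alpha(\vec v)$ has a $\mathit{miss}$ outcome, or $\mu.\alpha(\vec v)\rightsquigarrow o:(\mu',\vec w)$ with $\mu''=\mu'\cdot f$.
- **UX frame.** If $\mu.\alpha(\vec v)\rightsquigarrow o:(\mu',\vec w)$ with $o\ne\mathit{miss}$ and $\mu'\cdot f$ is defined, then $\mu\cdot f$ is defined and $(\mu\cdot f).\alpha(\vec v)\rightsquigarrow o:(\mu'\cdot f,\vec w)$.

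**Syntax.** Let $S$ range over the sequential commands of [1], and $r$ over a finite set of region names. Concurrent commands are

$$
\begin{aligned}
C ::={}& S \mid C;C \mid \mathsf{if}\ \mathsf z\ \mathsf{then}\ C\ \mathsf{else}\ C \mid \mathsf{atomic}\ r\ S \mid \mathsf{share}\ r(\mathsf z)\ \mathsf{in}\ C\\
\mid{}& \vec{\mathsf y} := g_1(\vec{\mathsf z}_1)\parallel\dots\parallel g_q(\vec{\mathsf z}_q)\qquad(q\ge1).
\end{aligned}
$$

A *concurrent function* $g$ has a body $C_g$ and returns the final value of its local variable $\mathsf{res}$. Concurrent functions may be mutually recursive. Calls have the right arity and assign to distinct variables, and $q=1$ gives an ordinary call. Sequential commands call only sequential functions. Region names and $\mathsf{share}$ are annotations: they affect only the labels of steps.

**Concrete semantics.** A store $s$ is defined on the variables of the current function, and on $\mathsf{err}$ after a fault. The store $s_g(\vec v)$ binds the parameters of $g$ to $\vec v$ and its locals to $\mathsf{null}$.

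A configuration $k$ is either *running* or *final*. Final configurations have the form $o(s)$ with $o\in\{\mathit{ok},\mathit{err},\mathit{miss},\mathit{crash}\}$, and are *faulty* if $o\ne\mathit{ok}$. The new outcome $\mathit{crash}$ reports a language error inside a concurrent function. The *value* of $k$ is $s(\mathsf{res})$ if $k=\mathit{ok}(s)$, it is $s(\mathsf{err})$ if $k=o(s)$ is faulty, and it is $\mathsf{null}$ if $k$ is running.

A step $(k,\mu)\xrightarrow{\lambda}(k',\mu')$ is *silent* or is labelled by a region name. Only running configurations take steps. Each command has a running start configuration $\langle C,s\rangle$.

For $\langle S,s\rangle$ we use the usual call-stack presentation of the semantics of [1]. All its steps are silent. Each performs one memory action or does not involve the memory, and a fault leads directly to a final configuration. The big-step judgement $(s,\mu),S\Downarrow o:(s',\mu')$ of [1] holds exactly when $(\langle S,s\rangle,\mu)\to^*(o(s'),\mu')$. Thus other threads can interleave between any two actions of $S$, including those inside its calls.

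Configurations are combined in three ways.

- $k;C$ is $\langle C,s\rangle$ if $k=\mathit{ok}(s)$, and is $k$ if $k$ is faulty.
- $\mathsf{sh}_r(k)$ is $k$ if $k$ is final.
- $\mathsf{par}_{\vec{\mathsf y},s}(k_1,\dots,k_q)$ is formed when at most one $k_i$ is faulty. Let $v_i$ be the value of $k_i$. The combination is $\mathit{ok}(s[\vec{\mathsf y}\mapsto\vec v])$ if all $k_i$ are $\mathit{ok}$. It is $\mathit{miss}(s[\mathsf{err}\mapsto v_i])$ if $k_i$ is a $\mathit{miss}$, and $\mathit{crash}(s[\mathsf{err}\mapsto v_i])$ if $k_i$ is an $\mathit{err}$ or a $\mathit{crash}$.

In all other cases the combination is a new running configuration. Its steps are the steps of its component configurations, with the same labels, except that $\mathsf{sh}_r$ makes $r$-steps silent.

We set $\langle C_1;C_2,s\rangle=\langle C_1,s\rangle;C_2$ and $\langle\mathsf{share}\ r(\mathsf z)\ \mathsf{in}\ C,s\rangle=\mathsf{sh}_r(\langle C,s\rangle)$. A conditional starts as its first branch if $s(\mathsf z)=\mathsf{true}$, and as its second branch otherwise. The remaining steps are

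$$
(\langle\mathsf{atomic}\ r\ S,s\rangle,\mu)\xrightarrow{r}(o(s'),\mu')\quad\text{if }(s,\mu),S\Downarrow o:(s',\mu'),
$$

$$
(\langle\vec{\mathsf y}:={\parallel_i}\,g_i(\vec{\mathsf z}_i),s\rangle,\mu)\to(\mathsf{par}_{\vec{\mathsf y},s}(k_1,\dots,k_q),\mu)\quad\text{where }k_i=\langle C_{g_i},s_{g_i}(s(\vec{\mathsf z}_i))\rangle .
$$

A command is *closed* if all steps of its executions are silent. It suffices that every path in the call graph to an $\mathsf{atomic}\ r$ passes through a $\mathsf{share}\ r$.

**Lemma 3.1 (Frame for steps).**

1. Assume OX frame. If $(k,\mu\cdot f)\xrightarrow{\lambda}(k',\mu'')$, then either $(k,\mu)$ has a $\lambda$-step to a $\mathit{miss}$, or $(k,\mu)\xrightarrow{\lambda}(k',\mu')$ with $\mu''=\mu'\cdot f$.
2. Assume UX frame. If $(k,\mu)\xrightarrow{\lambda}(k',\mu')$, $k'$ is not a $\mathit{miss}$, and $\mu'\cdot f$ is defined, then $\mu\cdot f$ is defined and $(k,\mu\cdot f)\xrightarrow{\lambda}(k',\mu'\cdot f)$.

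*Proof.* For a sequential step, the claim is trivial or is the frame property of an action. For an atomic block, iterate this along the run of its body, forwards for (1) and backwards for (2). The call step ignores the memory. The three combinations preserve both claims, because a combination is a $\mathit{miss}$ exactly when a component is. ∎

## 4 Assertions and Function Specifications

We use the assertions of [1] without program variables, and write $[\![A]\!]\eta$ for the set of memories that satisfy $A$ under the logical interpretation $\eta$. Every assertion that we consume or produce must lie in the fragment that [1] supports for that operation and mode.

**Region invariants.** Each name $r$ has a list of assertions $A_1,\dots,A_d$, the cases of its invariant. The free variables of $A_j$ are a list $\vec x_j$ and possibly a parameter $a$. A *region environment* $\rho$ gives the value of the parameter for each name. Define

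$$
J^\rho_r([j,\vec v])=[\![A_j]\!][a\mapsto\rho(r),\vec x_j\mapsto\vec v],\qquad J^\rho_r(\mathsf{null})=\{e\},
$$

and $J^\rho_r(x)=\emptyset$ for every other value $x$. The abstract value $\mathsf{null}$ means that an atomic block faulted and did not restore the invariant.

**Histories.** An *event* is a triple $(r,x,y)$ of a region name and two values. It is *fatal* if $y=\mathsf{null}$. A *history* is a list of events, and $\varepsilon$ is the empty history. The expression grammar of [1] is open-ended, and we take it to include four operators:

- concatenation $h\,h'$;
- $h\setminus r$, which deletes the events on $r$;
- $\mathrm{shuffle}(h;h_1,\dots,h_q)$, which holds if $h$ is an order-preserving merge of the histories $h_i$ in which only the last event may be fatal;
- $\mathrm{chain}_r(h,x,y)$, which holds if the events of $h$ on $r$ are $(r,x_0,x_1),\dots,(r,x_{l-1},x_l)$ with $x_0=x$ and $x_l=y$. For $l=0$ this means $x=y$.

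**Behaviours.** Let $\mathrm{obs}(k)$ be $k$ if $k$ is final, and $\mathit{run}$ otherwise. A *behaviour* is a triple $(b,\mu,h)$ of an observation, a memory and a history.

Write $\mu\preceq\mu^\circ$ if $\mu^\circ\cdot f$ is defined whenever $\mu\cdot f$ is. This is a preorder, and $\mu\preceq e$ always holds. By associativity,

$$
\mu\preceq\mu^\circ\text{ and }\mu\cdot f\text{ defined}\quad\Longrightarrow\quad\mu^\circ\cdot f\text{ defined and }\mu\cdot f\preceq\mu^\circ\cdot f. \tag{1}
$$

For a set $B$ of behaviours, ${\downarrow}B$ consists of $B$ and all $(b,\mu,h)$ such that $b$ is $\mathit{run}$ or a $\mathit{crash}$, and $(b,\mu^\circ,h)\in B$ for some $\mu^\circ\succeq\mu$.

In the next two definitions, $\mu$ is the memory owned by $k$, and $\nu,\nu'$ belong to a region. We omit $\rho$ when it is fixed. The first definition adds histories to the safety predicate of Vafeiadis [6].

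**Definition 4.1 (Safety).** $\mathrm{safe}^\rho_n(k,\mu,h,B)$ holds if (a) holds and, when $n>0$, so do (b) and (c).

- (a) $(\mathrm{obs}(k),\mu,h)\in{\downarrow}B$.
- (b) For every silent step $(k,\mu)\to(k',\mu')$, we have $\mathrm{safe}_{n-1}(k',\mu',h,B)$.
- (c) For all $r$, $x\ne\mathsf{null}$, $\nu\in J_r(x)$ and steps $(k,\mu\cdot\nu)\xrightarrow{r}(k',\mu'')$, there are $y$, $\nu'\in J_r(y)$ and $\mu'$ with $\mu''=\mu'\cdot\nu'$ and $\mathrm{safe}_{n-1}(k',\mu',h\,(r,x,y),B)$, where the new event is fatal iff $k'$ is faulty.

**Definition 4.2 (Reachability).** For a set $X$ of triples $(k,\mu,h)$, let $\mathrm{Reach}^\rho(X)$ be the least set that contains $(k,\mu,h)$ whenever one of the following holds.

- (i) $(k,\mu,h)\in X$.
- (ii) There is a silent step $(k_0,\mu_0)\to(k,\mu)$ with $(k_0,\mu_0,h)\in\mathrm{Reach}(X)$.
- (iii) $h=h'\,(r,x,y)$, where the last event is fatal iff $k$ is faulty, and the following holds. For *every* $\nu'\in J_r(y)$ with $\mu\cdot\nu'$ defined, there are $\nu\in J_r(x)$ and $(k_0,\mu_0,h')\in\mathrm{Reach}(X)$ with $(k_0,\mu_0\cdot\nu)\xrightarrow{r}(k,\mu\cdot\nu')$.

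In (c) the environment chooses the region's memory before the step. In (iii) it chooses the region's memory after the step.

**Function specifications.** A specification of $g$ has a finite set $V$ of logical variables. This set consists of variables $\vec x$ for the arguments, a variable $a_r$ for each region parameter, and the free variables of a precondition $P$. The specification has a postcondition $Q_o$ for each $o\in\{\mathit{ok},\mathit{err},\mathit{crash},\mathit{run}\}$. Postconditions may mention $V$ and two further variables, $\mathit{ret}$ and $\mathit{hist}$, except that $Q_{\mathit{run}}$ does not mention $\mathit{ret}$.

The *summary* of a behaviour $(b,\mu,h)$ is $(o,v,\mu,h)$, where $o$ and $v$ are the outcome and value of $b$. For an interpretation $\eta$ of $V$, define:

- $[\![Q]\!]\eta$, the set of tuples $(o,v,\mu,h)$ with $h$ a history, $\mu\in[\![Q_o]\!]\eta[\mathit{ret}\mapsto v,\mathit{hist}\mapsto h]$, and $v=\mathsf{null}$ if $o=\mathit{run}$;
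- $B_\eta$, the set of behaviours whose summaries lie in $[\![Q]\!]\eta$, none of which is a $\mathit{miss}$;
- $k_\eta=\langle C_g,s_g(\eta(\vec x))\rangle$ and $\rho_\eta(r)=\eta(a_r)$.

**Definition 4.3 (Validity).** A specification is *OX valid to depth $n$* if $\mathrm{safe}^{\rho_\eta}_n(k_\eta,\mu,\varepsilon,B_\eta)$ for all $\eta$ and all $\mu\in[\![P]\!]\eta$. It is *UX valid at $\eta$* if every element of $[\![Q]\!]\eta$ is the summary of $(\mathrm{obs}(k),\mu,h)$ for some

$$
(k,\mu,h)\in\mathrm{Reach}^{\rho_\eta}\{(k_\eta,\mu_0,\varepsilon):\mu_0\in[\![P]\!]\eta\}.
$$

It is *OX valid* if the former holds for all $n$, and *UX valid* if the latter holds for all $\eta$.

These notions apply only to concurrent functions. Sequential functions keep their standard SL, ISL or exact [14] specifications, which mention neither histories nor suspended threads.

## 5 CSE Engine

We fix a mode: OX, UX or EX (exact). In mode OX the memory model is assumed OX sound, in mode UX it is assumed UX sound, and in mode EX it is assumed to be both. We also fix a context of sequential specifications that is valid in the sense of [1], and a set $\Delta$ of concurrent specifications.

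### 5.1 Symbolic States and Sequential Operations

A symbolic state $\hat\sigma$ consists of a store $\hat s$, a symbolic memory, a multiset of user-defined predicates and a path condition. Let $[\![\hat\sigma]\!]\theta$ be its set of models $(s,\mu)$ under a total interpretation $\theta$. As usual, this depends only on the values of $\theta$ on the variables $\mathrm{lv}(\hat\sigma)$. We write $\theta'\approx_{\hat\sigma}\theta$ for agreement on these variables, and $\hat\sigma\wedge E$ for adding $E$ to the path condition. Evaluating an expression $\hat E$ or a symbolic substitution $\hat\eta$ under $\theta$ gives $\theta\hat E$ or $\theta\hat\eta$.

Call a result of a sequential operation *bad* if it is an $\mathit{abort}$, or a $\mathit{miss}$ in a state that contains user-defined predicates. Let $\mathrm{exec}(S,\hat\sigma)$, $\mathrm{consume}(A,\hat\eta,\hat\sigma)$ and $\mathrm{produce}(A,\hat\eta,\hat\sigma)$ be the sets of satisfiable results that are not bad. Each invocation may use its own oracle for angelic choices. In modes OX and EX, an invocation *fails* if it has a satisfiable bad result. A result $(\hat\eta',\hat\sigma')$ of consume extends $\hat\eta$ to all variables of $A$.

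**Fact 5.1 (Lööw et al. [1, §5.4, §5.5, App. C]).** Consider invocations that do not fail, and substitutions whose expressions evaluate under $\theta$. In modes OX and EX, if $(s,\mu)\in[\![\hat\sigma]\!]\theta$, then:

- **(O1)** If $(s,\mu),S\Downarrow o:(s',\mu')$, there are $(o,\hat\sigma')\in\mathrm{exec}(S,\hat\sigma)$ and $\theta'\approx_{\hat\sigma}\theta$ with $(s',\mu')\in[\![\hat\sigma']\!]\theta'$.
- **(O2)** There are $(\hat\eta',\hat\sigma')\in\mathrm{consume}(A,\hat\eta,\hat\sigma)$ and a split $\mu=\mu'\cdot\nu$ with $\nu\in[\![A]\!]\theta\hat\eta'$ and $(s,\mu')\in[\![\hat\sigma']\!]\theta$.
- **(O3)** If $\nu\in[\![A]\!]\theta\hat\eta$ and $\mu\cdot\nu$ is defined, there are $\hat\sigma'\in\mathrm{produce}(A,\hat\eta,\hat\sigma)$ and $\theta'\approx_{\hat\sigma}\theta$ with $(s,\mu\cdot\nu)\in[\![\hat\sigma']\!]\theta'$.

In modes UX and EX, if $(s',\mu')\in[\![\hat\sigma']\!]\theta$, then:

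- **(U1)** If $(o,\hat\sigma')\in\mathrm{exec}(S,\hat\sigma)$, then $(s,\mu),S\Downarrow o:(s',\mu')$ for some $(s,\mu)\in[\![\hat\sigma]\!]\theta$.
- **(U2)** If $(\hat\eta',\hat\sigma')\in\mathrm{consume}(A,\hat\eta,\hat\sigma)$, $\nu\in[\![A]\!]\theta\hat\eta'$ and $\mu'\cdot\nu$ is defined, then $(s',\mu'\cdot\nu)\in[\![\hat\sigma]\!]\theta$.
- **(U3)** If $\hat\sigma'\in\mathrm{produce}(A,\hat\eta,\hat\sigma)$, then $\mu'=\mu\cdot\nu$ for some $\nu\in[\![A]\!]\theta\hat\eta$ and $(s',\mu)\in[\![\hat\sigma]\!]\theta$.

**Bookkeeping.** Expression evaluation is partial, and fresh variables must not be confused with old ones. We therefore add the following conjuncts to path conditions without further mention.

1. A state computed from $\hat\sigma$ receives the path condition of $\hat\sigma$, the conjunct $x=x$ for each $x\in\mathrm{lv}(\hat\sigma)$, and $\hat E\in\mathit{Val}$ ("$\hat E$ evaluates") for each $\hat E$ in the store of $\hat\sigma$.
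2. A fresh variable $x$ is recorded as $x=x$ when it is chosen.
3. An output of consume receives $\hat E\in\mathit{Val}$ for each learnt expression $\hat E$. In modes OX and EX, the invocation fails unless the input state and the original output path condition together imply this.

These additions preserve (O1)–(O3), since the interpretations given there satisfy them. They preserve (U1)–(U3), since they only strengthen outputs. They also ensure that updating the symbolic store updates its models, without admitting new interpretations.

### 5.2 Engine Judgement

The judgement is

$$
\hat\rho\vdash(\hat\sigma,\hat h),C\Downarrow\Omega ,
$$

where $\hat\rho$ maps region names to expressions, $\hat h$ is the history so far, and $\Omega$ is a set of results $(o,\hat\sigma',\hat h')$. The variables of $\hat\rho$ and $\hat h$ must occur in $\hat\sigma$. Its path condition must imply that they evaluate, and that $\hat h$ is a history. The rules preserve these conditions.

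The *snapshot* is the result $(\mathit{run},\hat\sigma,\hat h)$, except that in mode OX its memory and predicates are replaced by empty ones. Two derived operations handle invariants:

- $\mathrm{open}_r(\hat a,\hat\sigma)$ contains $(\hat\sigma',[j,\vec u])$ for *every* case $j$ and every $\hat\sigma'\in\mathrm{produce}(A_j,[a\mapsto\hat a,\vec x_j\mapsto\vec u],\hat\sigma)$, where $\vec u$ is fresh.
- $\mathrm{close}_r(\hat a,\hat\sigma)$ chooses *one* case $j$, and contains $(\hat\sigma',[j,\hat\eta'(\vec x_j)])$ for every $(\hat\eta',\hat\sigma')\in\mathrm{consume}(A_j,[a\mapsto\hat a],\hat\sigma)$.

### 5.3 Commands

A rule applies only if none of its invocations fails. Unsatisfiable results may always be discarded. In mode UX any result may be discarded, and $\Omega=\emptyset$ is always derivable.

**Base.** For $S$, the set $\Omega$ consists of the snapshot and $(o,\hat\sigma',\hat h)$ for each $(o,\hat\sigma')\in\mathrm{exec}(S,\hat\sigma)$.

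**Seq.** For $C_1;C_2$, derive $\Omega_1$ for $C_1$. From each $\mathit{ok}$ result of $\Omega_1$, derive results for $C_2$. The set $\Omega$ consists of these results and the non-$\mathit{ok}$ results of $\Omega_1$.

**If.** Take the union of the results of the first branch from $\hat\sigma\wedge\hat s(\mathsf z)=\mathsf{true}$ and of the second from $\hat\sigma\wedge\hat s(\mathsf z)\ne\mathsf{true}$.

**Atomic.** For $\mathsf{atomic}\ r\ S$, consider each $(\hat\sigma_1,\hat x)\in\mathrm{open}_r(\hat\rho(r),\hat\sigma)$ and each $(o,\hat\sigma_2)\in\mathrm{exec}(S,\hat\sigma_1)$. We require $o\ne\mathit{miss}$. The set $\Omega$ consists of the snapshot and:

- $(\mathit{err},\hat\sigma_2,\hat h\,(r,\hat x,\mathsf{null}))$, if $o=\mathit{err}$;
- $(\mathit{ok},\hat\sigma_3,\hat h\,(r,\hat x,\hat y))$ for each $(\hat\sigma_3,\hat y)\in\mathrm{close}_r(\hat\rho(r),\hat\sigma_2)$, if $o=\mathit{ok}$.

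**Share.** For $\mathsf{share}\ r(\mathsf z)\ \mathsf{in}\ C$, let $\hat a=\hat s(\mathsf z)$. For each $(\hat\sigma_1,\hat x)\in\mathrm{close}_r(\hat a,\hat\sigma)$, derive $\hat\rho[r\mapsto\hat a]\vdash(\hat\sigma_1,\varepsilon),C\Downarrow\Omega_1$, where $\Omega_1$ must contain no $\mathit{miss}$. For each $(o,\hat\sigma_2,\hat h_2)\in\Omega_1$ and each $(\hat\sigma_3,\hat y)\in\mathrm{open}_r(\hat a,\hat\sigma_2)\cup\{(\hat\sigma_2,\mathsf{null})\}$, output

$$
\big(o,\ \hat\sigma_3\wedge\mathrm{chain}_r(\hat h_2,\hat x,\hat y),\ \hat h\,(\hat h_2\setminus r)\big).
$$

**Par.** For $\vec{\mathsf y}:={\parallel_i}\,g_i(\vec{\mathsf z}_i)$, output the snapshot, and choose a specification $(P_i,Q_i)\in\Delta$ for each $g_i$. Consume $P_1,\dots,P_q$ in turn, starting from the substitutions $[\vec x\mapsto\hat s(\vec{\mathsf z}_i),\ a_r\mapsto\hat\rho(r)\text{ for all }r]$. Each branch yields a state $\hat\sigma_1$ and substitutions $\hat\eta_1,\dots,\hat\eta_q$.

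For each branch, and each $\vec o\in\{\mathit{ok},\mathit{err},\mathit{crash},\mathit{run}\}^q$ with at most one entry in $\{\mathit{err},\mathit{crash}\}$, take fresh variables $v_i,t_i,t$. Produce the assertions $Q_{i,o_i}$ in turn under $\hat\eta_i[\mathit{ret}\mapsto v_i,\mathit{hist}\mapsto t_i]$, and conjoin $\mathrm{shuffle}(t;t_1,\dots,t_q)$. For each resulting state $\hat\sigma_2$, output:

- $(\mathit{ok},\hat\sigma_2[\vec{\mathsf y}:=\vec v],\hat h\,t)$, if all $o_i$ are $\mathit{ok}$;
- $(\mathit{crash},\hat\sigma_2[\mathsf{err}:=v_i],\hat h\,t)$, if $o_i$ is $\mathit{err}$ or $\mathit{crash}$;
- $(\mathit{run},\hat\sigma_2,\hat h\,t)$, otherwise.

No rule inspects the code of another thread or branches on a schedule.

### 5.4 Engine Soundness

For whole programs, let $\hat\rho_0$ be constantly $\mathsf{null}$. We write $\hat\sigma,C\Downarrow R$ if $\hat\rho_0\vdash(\hat\sigma,\varepsilon),C\Downarrow\Omega$ and

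$$
R=\{(o,\ \hat\sigma'\wedge\hat h'=\varepsilon):(o,\hat\sigma',\hat h')\in\Omega,\ o\ne\mathit{run}\}.
$$

**Theorem 5.2 (OX soundness).** In mode OX or EX, let $\Delta$ be OX valid, let $C$ be closed, and let $\hat\sigma,C\Downarrow R$. Suppose that $(s,\mu)\in[\![\hat\sigma]\!]\theta$ and $(\langle C,s\rangle,\mu)\to^*(o(s'),\mu')$. Then there are $(o,\hat\sigma')\in R$, $\theta'\approx_{\hat\sigma}\theta$ and $\mu^\circ\succeq\mu'$ with $(s',\mu^\circ)\in[\![\hat\sigma']\!]\theta'$. If $o\ne\mathit{crash}$, then $\mu^\circ=\mu'$.

**Theorem 5.3 (UX soundness).** In mode UX or EX, let $\Delta$ be UX valid and let $\hat\sigma,C\Downarrow R$. If $(o,\hat\sigma')\in R$ and $(s',\mu')\in[\![\hat\sigma']\!]\theta$, then $(\langle C,s\rangle,\mu)\to^*(o(s'),\mu')$ for some $(s,\mu)\in[\![\hat\sigma]\!]\theta$.

The proofs are in Apps. A and B. Together the two theorems give the following.

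**Corollary 5.4 (Exactness).** In mode EX, let $\Delta$ be OX and UX valid, let $C$ be closed, and let $\hat\sigma,C\Downarrow R$. For $o\in\{\mathit{ok},\mathit{err},\mathit{miss}\}$, the models of the $o$-results in $R$ are exactly the final states with outcome $o$ that are reachable from models of $\hat\sigma$. For $o=\mathit{crash}$, the same holds of the final stores, and hence of the error values.

For a sequential command, Base returns the results of the engine of [1], up to bookkeeping. The two theorems are then those of [1], except that in mode EX we assume both sets of requirements.

The exception for $\mathit{crash}$ is unavoidable. Consider a sequential function whose exact specification has $p\mapsto0$ as precondition and postcondition. Its body might do nothing, or it might write $1$ and then $0$. If a sibling thread faults, the cell can be left at $1$ in the second case only. No engine that sees just the specification can be exact about this memory for both bodies.

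### 5.5 Analyses

It remains to establish $\Delta$. For a specification $\delta=(P,Q)$ of $g$, let $\hat\sigma_0$ have store $s_g(\vec x)$, empty memory, no predicates, and path condition $\bigwedge_{x\in V}x=x$. From each state in $\mathrm{produce}(P,\mathrm{id},\hat\sigma_0)$, derive results for $C_g$ with $\hat\rho(r)=a_r$ and history $\varepsilon$. Let $\Omega_\delta$ be their union. These derivations may use all of $\Delta$, including $\delta$.

Reading $\mathit{run}(s)$ as $\mathit{run}$, a set of results denotes the behaviours

$$
[\![\Omega]\!]\theta=\{(o(s),\mu,\theta\hat h):(o,\hat\sigma,\hat h)\in\Omega,\ (s,\mu)\in[\![\hat\sigma]\!]\theta\}.
$$

For a set $W$ of variables, $[\![\Omega]\!]_W\theta$ is the union of $[\![\Omega]\!]\theta'$ over all $\theta'$ that agree with $\theta$ on $W$.

**Theorem 5.5 (Specification checking).** Suppose that $\Omega_\delta$ has been derived for every $\delta\in\Delta$.

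1. In mode OX or EX, if $[\![\Omega_\delta]\!]_V\eta\subseteq{\downarrow}B_\eta$ for all $\delta$ and $\eta$, then $\Delta$ is OX valid.
2. In mode UX or EX, $\Delta$ is UX valid if both of the following hold.
   - For all $\delta$ and $\eta$, each element of $[\![Q]\!]\eta$ is the summary of a behaviour in $[\![\Omega_\delta]\!]_V\eta$.
   - There are ranks $\mathrm{rk}(\delta,\eta)\in\mathbb N$ that decrease at calls. That is, in each branch of Par in the derivations for $\delta$, every $\theta$ that satisfies the path condition of $\hat\sigma_1$ has $\mathrm{rk}(\delta_i,\theta\hat\eta_i)<\mathrm{rk}(\delta,\theta|_V)$ for each chosen specification $\delta_i$.

The conditions on $\Omega_\delta$ compare symbolic states with assertions and do not refer to executions. Since $\mu\preceq e$, for OX checking it suffices that $Q_{\mathit{run}}$ and $Q_{\mathit{crash}}$ describe histories and error values, with empty memory.

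## 6 Memory-model Instances

### 6.1 Existing Models

Each model of [1] can be used in the modes for which it is sound. The running linear model and the fractional and block-offset models support all three modes. The CHERI and VeriFast-style models support mode OX, and the cut-branching model supports mode UX.

Locks need no further primitives. In the linear model, take an invariant with the two cases $a\mapsto0*(a+1)\mapsto x$ and $a\mapsto1$. To acquire the lock, an atomic block changes $0$ to $1$, and diverges, hence blocks, if it finds $1$. Closing with the second case leaves the cell $a+1$ with the thread, which can pass it to any sequential specification.

### 6.2 A Racy Counter with Any Number of Threads

In the linear model, give $r$ the single case $a\mapsto x*x\in\mathbb N$, and abbreviate its abstract value $[1,x]$ to $x$. Consider:

```
inc(p)     { atomic r { t := lookup(p) }; atomic r { mutate(p, t+1) } }
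many(p, n) { b := (n = 0);
             if b then skip
             else { m := n-1; y1, y2 := inc(p) || many(p, m) } }
```

Let $I$ be the set of histories $(r,u,u)(r,w,u+1)$ with $u,w\in\mathbb N$, and let $I'$ be the set of their proper prefixes. Let $H_n$ be the set of shuffles of $n$ words of $I$, and $K_n$ the set of shuffles of $n$ words of $I\cup I'$. We use membership in these sets as pure predicates.

The precondition of `inc` is $p=a_r\wedge p\in\mathbb N$, and `many` adds $n\in\mathbb N$. Both functions have false $\mathit{err}$ and $\mathit{crash}$ postconditions. The others repeat the precondition and add:

| | $Q_{\mathit{ok}}$ | $Q_{\mathit{run}}$ |
|---|---|---|
| `inc` | $\mathit{hist}\in I\wedge\mathit{ret}=\mathsf{null}$ | $\mathit{hist}\in I'$ |
| `many` | $\mathit{hist}\in H_n\wedge\mathit{ret}=\mathsf{null}$ | $\mathit{hist}\in K_n$ |

Two uses of Atomic give exactly the first row. For `many` with $n=0$, all histories are empty. For $n>0$, Par gives as $\mathit{ok}$ histories the shuffles of $I$ with $H_{n-1}$, which form $H_n$. Its $\mathit{run}$ histories are $\varepsilon$ and the shuffles of $I'$ with $K_{n-1}$, of $I'$ with $H_{n-1}$, and of $I$ with $K_{n-1}$. These form $K_n$, since $H_{n-1}\subseteq K_{n-1}$. With rank $0$ for `inc` and $n+1$ for `many`, Thm. 5.5 shows that both specifications are OX and UX valid.

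Now call `many(p, n)` inside `share r(p)`, from $p\mapsto0$ with a symbolic $n\ge1$. There is no satisfiable fault, and the final memory is $p\mapsto y$ subject to $t\in H_n\wedge\mathrm{chain}_r(t,0,y)$.

This constraint has a solution $t$ exactly when $1\le y\le n$. Indeed, by induction the $j$-th write stores a value between $1$ and $j$. Conversely, let $n-y+1$ threads all read $0$ and then all write $1$, and run the others one after another. By Cor. 5.4, the program never faults and its possible results are exactly $1,\dots,n$. One symbolic run of each function covers all $n$.

### 6.3 Release/Acquire Memory

Interleaving of actions does not force sequential consistency. Let $T(c,u,c',w)$ be a pure predicate of the expression language. Extend the linear model with an action $\alpha_T(l,u)$ that faults as $\mathtt{lookup}(l)$ does. Otherwise it replaces the content $c$ of $l$ by any $c'$ and returns any $w$ such that $T(c,u,c',w)$.

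The symbolic action has the faults of $\mathtt{lookup}$, and branches over the live cells $\hat l'\mapsto\hat c$. It stores a fresh $c'$ and returns a fresh $w$, under the condition $\hat l=\hat l'\wedge\hat c\in\mathit{Val}\wedge T(\hat c,\hat u,c',w)$.

The extended model is OX and UX sound. Both frame properties hold because the action depends on one cell, misses if that cell is absent, and preserves the domain of the memory. For OX soundness of the symbolic action, interpret $c'$ and $w$ as the concrete choices. For UX soundness, reset the cell to the value of $\hat c$. Consume and produce are unchanged.

In the view-based semantics of release/acquire [20, 21], a location holds a finite set of messages $(\tau,v,W)$. Here $\tau\in\mathbb N$ is a timestamp and $W$ is a *view*, a map from locations to timestamps. A thread with view $U$ accesses a location $l$ as follows.

- A read picks a message with $\tau\ge U(l)$, returns $v$, and moves to the view $U\sqcup W$.
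- A write of $v$ picks an unused $\tau>U(l)$, moves to $U'=U[l\mapsto\tau]$, and adds $(\tau,v,U')$.
- An update reads at some $\tau$ such that $\tau+1$ is unused, and writes at $\tau+1$, in one step.

Encode messages and views as lists, and take these three relations and $\sqcup$ as expression operators. Each access is then an action $\alpha_T$ that receives the thread's view and returns the new one. Callees inherit the caller's view, and the caller joins their views on return. The interleavings of the resulting program are the runs of this release/acquire machine, so Thms. 5.2 and 5.3 apply to it.

## 7 Related Work

**Compositional symbolic execution.** Fact 5.1 and the memory-model interface are due to Lööw et al. [1]. Ayoun et al. [2] build memory models from combinators, and move the side condition on $\mathit{miss}$ into a predicate combinator. Tamil Kumaran et al. [3] justify, among other things, the verification of recursive sequential functions. The inductions on depth and rank in Thm. 5.5 are standard; compare [3] and exact separation logic [14].

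**OX concurrency.** Resource invariants and ownership transfer come from CSL [4], which abstract separation logic makes parametric on the memory [5]. Def. 4.1 and the style of App. A follow Vafeiadis [6]. That OX reasoning can do without precise invariants is known [6, 7]. Smallfoot [8] symbolically executes parallel calls and critical regions, and Tuerk [9] formalises it over abstract separation logic. Dardinier et al. [10] connect a CSL to a parametric verification framework. These works give no UX guarantee.

**UX concurrency.** Concurrent incorrectness separation logic [11] is a parametric UX logic, and its resource subvariants are precursors of our indexed invariants. Its adversarial extension [12] records interference in traces. Mizzle [13] is a complete incorrectness logic for a fixed concurrent language; we have no comparable completeness theorem. Our result differs from these in concerning a consume–produce engine, a single run of which can be both OX and UX sound.

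**Histories.** Describing a thread by its sequence of shared-state changes, and composing threads by merging these sequences, is an old idea [15, 16]. Sergey et al. [17] use it in separation logic. Guessing shared values and constraining them afterwards underlies sequentialisation [18] and partial-order encodings for bounded model checking [19]. We add that this technique combines with ownership transfer, faults and sequential specifications, in both directions, over every memory model that meets the requirements of [1].

## 8 Conclusion

The requirements that make a memory model sound for sequential CSE also make it sound for thread-modular CSE of fork–join programs, for both verification and bug-finding. The additional cost lies in the annotations and in the constraints on histories. Natural next steps are to mechanise the proofs, to infer concurrent specifications by bi-abduction, and to study how well solvers handle these constraints.

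## A Proofs of OX Soundness

In this appendix the mode is OX or EX. A routine induction shows that $\mathrm{safe}_n(k,\mu,h,B)$ is preserved by decreasing $n$, and by replacing $B$ with any $B'$ such that $B\subseteq{\downarrow}B'$. In both appendices, set comprehensions range only over defined products.

### A.1 Composing Safe Configurations

**Lemma A.1 (Framing).** Let $B$ contain no $\mathit{miss}$, and let $\mathrm{safe}_n(k,\mu,h,B)$ with $n>0$. Then (b) and (c) also hold under any frame $f$. That is, a silent step from $\mu\cdot f$ ends in some $\mu'\cdot f$, and an $r$-step from $\mu\cdot\nu\cdot f$ ends in some $\mu'\cdot\nu'\cdot f$, with the conclusions of (b) and (c) respectively.

*Proof.* Apply Lemma 3.1(1). If the unframed state had a step with the same label to a $\mathit{miss}$, then (b) or (c), followed by (a), would put a $\mathit{miss}$ in $B$. So the step is the framing of an unframed step, to which (b) or (c) applies. ∎

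**Lemma A.2 (Sequencing).** Let $\mathrm{safe}_n(k,\mu,h,B_1)$. Suppose that $B$ contains the non-$\mathit{ok}$ behaviours of $B_1$, and that $\mathrm{safe}_n(\langle C,s\rangle,\mu',h',B)$ for each $(\mathit{ok}(s),\mu',h')\in B_1$. Then $\mathrm{safe}_n(k;C,\mu,h,B)$.

*Proof.* By induction on $n$. If $k=\mathit{ok}(s)$, then (a) gives $(k,\mu,h)\in B_1$, and the hypothesis applies. Otherwise $k;C$ has the same observation as $k$, which gives (a). Its steps are those of $k$, and $k';C$ is faulty iff $k'$ is. So (b) and (c) follow from the induction hypothesis. ∎

**Lemma A.3 (Parallel composition).** Fix $\vec{\mathsf y},s,f,h_0$ and sets $B_1,\dots,B_q$ that contain no $\mathit{miss}$. Let $B$ consist of the behaviours

$$
\big(\mathrm{obs}(\mathsf{par}_{\vec{\mathsf y},s}(\vec k')),\ \mu'_1\cdots\mu'_q\cdot f,\ h_0h'\big)
$$

such that $(\mathrm{obs}(k'_i),\mu'_i,h'_i)\in B_i$ for all $i$, at most one $k'_i$ is faulty, and $\mathrm{shuffle}(h';\vec h')$. Suppose that:

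- $\mathrm{safe}_n(k_i,\mu_i,h_i,B_i)$ for all $i$, and $\mu=\mu_1\cdots\mu_q\cdot f$ is defined;
- at most one $k_i$ is faulty;
- $\mathrm{shuffle}(h;\vec h)$ holds, and $h$ has no fatal event unless some $k_i$ is faulty.

Then $\mathrm{safe}_n(\mathsf{par}_{\vec{\mathsf y},s}(\vec k),\mu,h_0h,B)$.

*Proof.* By induction on $n$. Clause (a) for thread $i$ gives $\mu_i^\circ\succeq\mu_i$ with $(\mathrm{obs}(k_i),\mu_i^\circ,h_i)\in B_i$, where $\mu_i^\circ=\mu_i$ if $k_i$ is $\mathit{ok}$. By $q$ uses of (1), the product $\mu^\circ=\mu_1^\circ\cdots\mu_q^\circ\cdot f$ is defined and $\mu\preceq\mu^\circ$. If the combination is $\mathit{ok}$, then $\mu^\circ=\mu$. Otherwise it is running or a $\mathit{crash}$, since no thread is a $\mathit{miss}$. In both cases (a) holds.

If the combination takes a step, then it is running. Hence no thread is faulty and $h$ has no fatal event. The step belongs to some thread $i$. Apply Lemma A.1 to that thread, with frame $f\cdot\prod_{j\ne i}\mu_j$. The thread is then safe to depth $n-1$, and the memories of the other threads are unchanged.

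A silent step changes no history. A labelled step appends one event to $h_i$, and we append the same event to $h$. The result is a shuffle, because $h$ had no fatal event. The new event is fatal iff thread $i$ is now faulty, that is, iff the combination is. The induction hypothesis gives (b) and (c). ∎

**Lemma A.4 (Sharing).** Fix $x$, $h_0$, an environment $\rho'=\rho[r\mapsto a]$, and a set $B_1$ that contains no $\mathit{miss}$. Let

$$
B=\{(b,\ \mu'\cdot\nu',\ h_0(h'\setminus r)):(b,\mu',h')\in B_1,\ \mathrm{chain}_r(h',x,y'),\ \nu'\in J_r^{\rho'}(y')\}.
$$

Suppose that $\mathrm{safe}^{\rho'}_n(k,\mu,h,B_1)$, $\mathrm{chain}_r(h,x,y)$, $\nu\in J^{\rho'}_r(y)$, $\mu\cdot\nu$ is defined, and $y\ne\mathsf{null}$ unless $k$ is faulty. Then $\mathrm{safe}^\rho_n(\mathsf{sh}_r(k),\mu\cdot\nu,h_0(h\setminus r),B)$.

*Proof.* By induction on $n$. Clause (a) follows from (a) for $k$ and (1). If there is a step, then $k$ is running, so $y\ne\mathsf{null}$. There are three cases.

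- For a silent step of $k$, apply Lemma A.1 with frame $\nu$.
- For a step labelled $r'\ne r$, do the same. The invariant of $r'$ is the same under $\rho$ and $\rho'$. The new event survives in $h\setminus r$ and does not affect the chain.
- An $r$-step of $k$ is a silent step of $\mathsf{sh}_r(k)$ from $\mu\cdot\nu$. Clause (c) for $k$ splits the new memory as $\mu'\cdot\nu'$ with $\nu'\in J_r^{\rho'}(y')$, and appends $(r,y,y')$ to $h$. This extends the chain to $y'$ and leaves $h\setminus r$ unchanged. Moreover, $y'=\mathsf{null}$ only if the successor is faulty.

In each case the induction hypothesis applies to the successor. ∎

### A.2 Soundness of the Rules

**Lemma A.5.** Let $\Delta$ be OX valid to every depth below $n$. If $\hat\rho\vdash(\hat\sigma,\hat h),C\Downarrow\Omega$ and $(s,\mu)\in[\![\hat\sigma]\!]\theta$, then

$$
\mathrm{safe}^{\theta\hat\rho}_n(\langle C,s\rangle,\mu,\theta\hat h,G),\qquad\text{where }G=[\![\Omega]\!]_{\mathrm{lv}(\hat\sigma)}\theta .
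$$

*Proof.* By induction on the derivation. Each change of interpretation below preserves the variables of the current state. By the bookkeeping conventions, it therefore preserves $\mathrm{lv}(\hat\sigma)$ and the values of all expressions computed earlier. In Base, Atomic and Par, the snapshot gives (a) for the start configuration.

*Base.* All steps are silent, so it suffices to check (a) at each reachable $(k,\mu')$. If $k$ is final, use (O1). Suppose that $k$ is running. In mode OX, the snapshot covers it because $\mu'\preceq e$. In mode EX, no step so far was a $\mathit{miss}$, so Lemma 3.1(2) gives $\mu'\preceq\mu$, and again the snapshot covers it. This is the only use of a UX requirement in this appendix.

*Seq.* Apply the induction hypothesis to $C_1$. Each $\mathit{ok}$ behaviour in the resulting set is a model of an $\mathit{ok}$ result under some $\theta'\approx_{\hat\sigma}\theta$. The induction hypothesis for $C_2$ at $\theta'$ gives safety with respect to a subset of $G$. Conclude by Lemma A.2.

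*If.* Apply the induction hypothesis to the branch selected by $s(\mathsf z)$.

*Atomic.* There are no silent steps. Consider an $r$-step from $\mu\cdot\nu$ to $(o(s'),\mu'')$, where $\nu\in J_r(x)$ and $x=[j,\vec v]$. Interpret the fresh variables of case $j$ as $\vec v$. By (O3) and (O1), $(s',\mu'')$ is a model of a result $(o,\hat\sigma_2)$ of the body. Hence $o\ne\mathit{miss}$.

If $o=\mathit{err}$, take $y=\mathsf{null}$, $\nu'=e$ and $\mu'=\mu''$. If $o=\mathit{ok}$, then (O2) gives $\mu''=\mu'\cdot\nu'$, where $(s',\mu')$ is a model of some $\hat\sigma_3$, and $\nu'\in J_r(y)$ for the value $y$ of the corresponding $\hat y$. In both cases the successor is final and its behaviour lies in $G$, so it is safe to every depth.

*Share.* By (O2), $\mu=\mu_1\cdot\nu$ with $(s,\mu_1)\in[\![\hat\sigma_1]\!]\theta$ and $\nu\in J^{\rho'}_r(\theta\hat x)$, where $\rho'=(\theta\hat\rho)[r\mapsto s(\mathsf z)]$. Apply the induction hypothesis to the body. Then apply Lemma A.4 with $h=\varepsilon$, $x=y=\theta\hat x$ and $h_0=\theta\hat h$.

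It remains to show $B\subseteq G$. An element of $B$ arises from a model of some $(o,\hat\sigma_2,\hat h_2)\in\Omega_1$, a chain ending at some $y'$, and a compatible $\nu'\in J^{\rho'}_r(y')$. If $y'=\mathsf{null}$, then $\nu'=e$, and we use the branch $(\hat\sigma_2,\mathsf{null})$. Otherwise, interpret the fresh variables of open according to $y'$ and apply (O3). In both cases the chain conjunct is true.

*Par.* Let $n>0$. By $q$ uses of (O2), there is a branch with $\mu=\mu_1\cdots\mu_q\cdot f$, where $(s,f)\in[\![\hat\sigma_1]\!]\theta$ and $\mu_i\in[\![P_i]\!]\eta_i$ for $\eta_i=\theta\hat\eta_i$. The only step is the call step. It starts the threads $k_{\eta_i}$, and $\rho_{\eta_i}=\theta\hat\rho$. Validity to depth $n-1$ and Lemma A.3, with $h_0=\theta\hat h$ and empty thread histories, make the successor safe to depth $n-1$ with respect to that lemma's set $B$.

To show $B\subseteq G$, take an element of $B$ and let $\vec o$ be the outcomes of its components. Interpret $v_i$ and $t_i$ as their values and histories, and $t$ as the merged history. The component memories satisfy the assertions $Q_{i,o_i}$, and their product with $f$ is defined. So $q$ uses of (O3) give a model of some $\hat\sigma_2$, in which the shuffle conjunct is true. The outcome and store update in Par are those in the definition of $\mathsf{par}$. ∎

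**Proof of Theorem 5.2.** Apply Lemma A.5 with $n$ the length of the execution. Since $C$ is closed, every step is silent. Using (b) $n$ times and then (a) gives $(o(s'),\mu',\varepsilon)\in{\downarrow}G$, which is the claim. ∎

**Proof of Theorem 5.5(1).** We show by strong induction on $n$ that $\Delta$ is OX valid to depth $n$. Let $\mu\in[\![P]\!]\eta$. By (O3), $(s_g(\eta(\vec x)),\mu)$ is a model of one of the produced states, under some $\theta$ that agrees with $\eta$ on $V$. Lemma A.5 needs validity only below $n$. It gives safety to depth $n$ with respect to a subset of $[\![\Omega_\delta]\!]_V\eta\subseteq{\downarrow}B_\eta$. ∎

## B Proofs of UX Soundness

In this appendix the mode is UX or EX, and only the UX requirements are used. Membership in $\mathrm{Reach}(X)$ is witnessed by a well-founded derivation, which may branch infinitely at (iii).

### B.1 Composing Reachable Configurations

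**Lemma B.1 (Sequencing).**

1. If $Y\subseteq\mathrm{Reach}(X)$, then $\mathrm{Reach}(Y)\subseteq\mathrm{Reach}(X)$.
2. If $(k,\mu,h)\in\mathrm{Reach}(X)$, then $(k;C,\mu,h)\in\mathrm{Reach}\{(k_0;C,\mu_0,h_0):(k_0,\mu_0,h_0)\in X\}$.

*Proof.* Part 1 holds because $\mathrm{Reach}(Y)$ is the least closed set. Part 2 is by induction on the derivation: every step lifts to the combination, and $k;C$ is faulty iff $k$ is. ∎

**Lemma B.2 (Parallel composition).** For each $i$, let $k_i^0$ be running and let $M_i$ be a set of memories. Suppose that

$$
(k_i,\mu_i,h_i)\in\mathrm{Reach}\{(k_i^0,\mu_i^0,\varepsilon):\mu_i^0\in M_i\}.
$$

Suppose also that no $k_i$ is a $\mathit{miss}$, at most one is faulty, $\mathrm{shuffle}(h;\vec h)$ holds, and $\mu=\mu_1\cdots\mu_q\cdot f$ is defined. Then, for every $h_0$,

$$
(\mathsf{par}_{\vec{\mathsf y},s}(\vec k),\mu,h_0h)\in\mathrm{Reach}\{(\mathsf{par}_{\vec{\mathsf y},s}(\vec k^0),\ \mu_1^0\cdots\mu_q^0\cdot f,\ h_0):\mu_i^0\in M_i\}.
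$$

*Proof.* We use well-founded induction on the tuple of derivations, replacing one of them by an immediate subderivation. Select a thread $i$ by the first of the following cases that applies.

1. Some thread is faulty. Select it. Its derivation does not end in (i), because $k_i^0$ is running. If it ends in (iii), then its last event is fatal and so is the last event of $h$.
2. Some derivation ends in (ii). Select that thread.
3. $h\ne\varepsilon$. Select the thread that contributes the last event of $h$. Its history is nonempty, so its derivation ends in (iii).

If no case applies, then all derivations end in (i), and (i) gives the claim. Otherwise let $F=f\cdot\prod_{j\ne i}\mu_j$. No thread other than $i$ is faulty, so any step into $k_i$ lifts to a step of the combination.

Suppose that the selected derivation ends in (ii), with the step $(k_i',\mu_i')\to(k_i,\mu_i)$. Lemma 3.1(2) frames this step by $F$, and shows that $\mu_i'\cdot F$ is defined. Apply the induction hypothesis to the predecessor, and then (ii).

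Suppose that it ends in (iii), with the event $(r,x,y)$. By the selection, $h=h'\,(r,x,y)$, where $h'$ is a shuffle of the histories with this event removed. The event is fatal iff $k_i$ is faulty, that is, iff the combination is.

Take any $\nu'\in J_r(y)$ with $\mu\cdot\nu'$ defined. Then $\mu_i\cdot\nu'$ is defined. So (iii) for thread $i$ gives $\nu\in J_r(x)$, a step $(k_i',\mu_i'\cdot\nu)\xrightarrow{r}(k_i,\mu_i\cdot\nu')$, and a subderivation for the predecessor. Frame the step by $F$ using Lemma 3.1(2). In particular $\mu_i'\cdot F$ is defined, so the induction hypothesis applies to the predecessor with $h'$. This establishes (iii) for the combination. ∎

**Lemma B.3 (Sharing).** Let $\rho'=\rho[r\mapsto a]$, and let all histories in $X$ be empty. Suppose that $(k,\mu,h)\in\mathrm{Reach}^{\rho'}(X)$, $k$ is not a $\mathit{miss}$, $\mathrm{chain}_r(h,x,y)$, $\nu\in J_r^{\rho'}(y)$, and $\mu\cdot\nu$ is defined. Then, for every $h_0$,

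$$
(\mathsf{sh}_r(k),\mu\cdot\nu,h_0(h\setminus r))\in\mathrm{Reach}^\rho\{(\mathsf{sh}_r(k_0),\mu_0\cdot\nu_0,h_0):(k_0,\mu_0,\varepsilon)\in X,\ \nu_0\in J_r^{\rho'}(x)\}.
$$

*Proof.* By induction on the derivation, for all $y$ and $\nu$.

- It ends in (i). Then $h=\varepsilon$, so $y=x$ and (i) applies.
- It ends in (ii). Frame the step by $\nu$, apply the induction hypothesis to the predecessor, and use (ii).
- It ends in (iii) with an event on $r$. Then $h=h'\,(r,x',y)$ and $\mathrm{chain}_r(h',x,x')$. Instantiate (iii) with our $\nu$. This gives $\nu_1\in J_r^{\rho'}(x')$ and a step $(k',\mu'\cdot\nu_1)\xrightarrow{r}(k,\mu\cdot\nu)$, which is silent under $\mathsf{sh}_r$. Apply the induction hypothesis with $x'$ and $\nu_1$, and use (ii).
- It ends in (iii) with an event $(r',x',y')$, where $r'\ne r$. The invariant of $r'$ is the same under $\rho$ and $\rho'$. Any $\nu'\in J_{r'}(y')$ that is compatible with $\mu\cdot\nu$ is compatible with $\mu$. Take the step that (iii) gives for $\nu'$, frame it by $\nu$, and apply the induction hypothesis to its predecessor with $y$ and $\nu$. Since $\mathsf{sh}_r(k)$ is faulty iff $k$ is, this establishes (iii). ∎

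### B.2 Soundness of the Rules

**Lemma B.4.** Fix $\theta$ and a derivation of $\hat\rho\vdash(\hat\sigma,\hat h),C\Downarrow\Omega$. Suppose that, in each branch of Par in which $\theta$ satisfies the path condition of $\hat\sigma_1$, the chosen specifications are UX valid at $\theta\hat\eta_i$. Then each behaviour in $[\![\Omega]\!]\theta$ equals $(\mathrm{obs}(k),\mu,h)$ for some $(k,\mu,h)\in\mathrm{Reach}^{\theta\hat\rho}(X)$, where

$$
X=\{(\langle C,s\rangle,\mu_0,\theta\hat h):(s,\mu_0)\in[\![\hat\sigma]\!]\theta\}.
$$

*Proof.* By induction on the derivation. Take a model $(s',\mu')$ of a result under $\theta$. Path conditions only grow, so all substitutions, histories and region parameters on the path to this result evaluate under $\theta$. Discarding results is harmless. A model of a snapshot gives an element of $X$.

*Base.* Use (U1), and then (ii) for each step.

*Seq.* For a non-$\mathit{ok}$ result of $C_1$, use the induction hypothesis and Lemma B.1(2). For a result of $C_2$, the induction hypothesis gives reachability from the triples $(\langle C_2,s_1\rangle,\mu_1,\theta\hat h_1)$, where $(s_1,\mu_1)$ is a model of a result $(\mathit{ok},\hat\sigma_1,\hat h_1)$ of $C_1$. Since $\mathit{ok}(s_1);C_2=\langle C_2,s_1\rangle$, the induction hypothesis for $C_1$ and Lemma B.1(2) put each such triple in $\mathrm{Reach}(X)$. Conclude by Lemma B.1(1).

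*If.* The start triples of either branch belong to $X$.

*Atomic.* We check (iii) for the new event $(r,x,y)$, which is fatal iff the outcome is $\mathit{err}$. Let $\nu'\in J_r(y)$ with $\mu'\cdot\nu'$ defined. We claim that $(s',\mu'\cdot\nu')\in[\![\hat\sigma_2]\!]\theta$. For $\mathit{err}$ this holds because $\nu'=e$. For $\mathit{ok}$, the value $y$ records which case was consumed and the values of all its variables. So $\nu'$ satisfies the consumed assertion, and (U2) applies.

By (U1), the body reaches this state from a model of $\hat\sigma_1$. By (U3), that model has the form $(s,\mu_0\cdot\nu)$, with $(s,\mu_0)\in[\![\hat\sigma]\!]\theta$ and $\nu\in J_r(x)$. This is the required $r$-step from an element of $X$.

*Share.* Let $\rho'=(\theta\hat\rho)[r\mapsto\theta\hat a]$. By (U3), or trivially in the $\mathsf{null}$ branch, $\mu'=\mu\cdot\nu$ with $(s',\mu)\in[\![\hat\sigma_2]\!]\theta$ and $\nu\in J^{\rho'}_r(\theta\hat y)$. Apply the induction hypothesis to the body. The outcome is not $\mathit{miss}$ and the chain conjunct holds, so Lemma B.3 applies with $h_0=\theta\hat h$. Its start triples have memory $\mu_0\cdot\nu_0$, where $(s,\mu_0)\in[\![\hat\sigma_1]\!]\theta$ and $\nu_0\in J^{\rho'}_r(\theta\hat x)$. By (U2) they belong to $X$.

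*Par.* Undoing the store update, if any, gives $(s,\mu')\in[\![\hat\sigma_2]\!]\theta$. By $q$ uses of (U3), $\mu'=\mu_1\cdots\mu_q\cdot f$, where $(s,f)\in[\![\hat\sigma_1]\!]\theta$ and $\mu_i$ satisfies $Q_{i,o_i}$ under $(\theta\hat\eta_i)[\mathit{ret}\mapsto\theta v_i,\mathit{hist}\mapsto\theta t_i]$.

UX validity at $\eta_i=\theta\hat\eta_i$ gives reachable triples $(k_i,\mu_i,\theta t_i)$. Here $k_i$ has outcome $o_i$, and has value $\theta v_i$ unless it is running. Apply Lemma B.2 with $k_i^0=k_{\eta_i}$, $M_i=[\![P_i]\!]\eta_i$, $h=\theta t$ and $h_0=\theta\hat h$. The combination has the observation required by the result.

Each start triple of that lemma has memory $\mu_0=\mu_1^0\cdots\mu_q^0\cdot f$ with $\mu_i^0\in M_i$. Applying (U2) to $P_q,\dots,P_1$ gives $(s,\mu_0)\in[\![\hat\sigma]\!]\theta$. So the triple follows from an element of $X$ by the call step. Conclude by (ii) and Lemma B.1(1). ∎

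**Proof of Theorem 5.3.** The result has empty history, so Lemma B.4 gives $(o(s'),\mu',\varepsilon)\in\mathrm{Reach}(X)$. A derivation with empty history never uses (iii). It is therefore a finite sequence of silent steps from an element of $X$. ∎

**Proof of Theorem 5.5(2).** We show that $\delta$ is UX valid at $\eta$ by strong induction on $\mathrm{rk}(\delta,\eta)$. An element of $[\![Q]\!]\eta$ is the summary of a behaviour in $[\![\Omega_\delta]\!]\theta$, for some $\theta$ that agrees with $\eta$ on $V$. The rank condition and the induction hypothesis supply the assumption of Lemma B.4 for this $\theta$. So the behaviour is reachable from the models of a state in $\mathrm{produce}(P,\mathrm{id},\hat\sigma_0)$. By (U3), each such model has store $s_g(\eta(\vec x))$ and a memory in $[\![P]\!]\eta$, as Def. 4.3 requires. ∎
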